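\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Runc}{R^{\mathrm{unc}}}
\newcommand{\Rcov}{R^{\mathrm{cov}}}
\newcommand{\Rfull}{R^{\mathrm{full}}}

\begin{document}
\title{The Cost of Conditioning in Minimax Estimation of\\ Heterogeneous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
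\maketitle

\begin{abstract}
Estimators of treatment effects are often evaluated conditionally on the design, and the price of doing so is usually attributed to unused knowledge of the propensity score. We show that conditioning can cost a power of the sample size even when the propensity score and the covariate density are unknown and have no smoothness at all. For a smooth heterogeneous treatment effect (HTE) and a baseline that is rough in some covariates and linear in $q$ others, we determine the conditional and unconditional minimax rates, up to constants under a grid design and up to $n^{o(1)}$ under a random design. Conditioning on the covariates can turn the rate $n^{-1/3}$ into $n^{-2/(q+5)}$, while further conditioning on the assignments costs nothing. A polynomial gap also occurs for H\"older baselines with no linear structure. The optimal estimator averages over synthetic controls, whose errors cancel because of the smoothing property of the Radon transform. The lower bounds rest on a lemma that converts design-dependent worst cases into priors, at a cost measured by a tensor norm.
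\end{abstract}

\tableofcontents

\section{Introduction and Main Results}
A treatment effect is often much smoother than the baseline outcome. Gao and Han \cite{GH20} showed how to exploit this when nothing but overlap is known about the propensity score: keep the treated units that have unusually close controls, and discard the rest. They proved that this is nearly minimax when the worst-case regression functions are chosen after the covariates and the assignments have been drawn. They closed by asking how their risk compares with the one that conditions on the covariates only, as in \cite{NW21}. Later work \cite{KBRW24,HL26,LN26} uses a third risk, which conditions on nothing.

The comparison decides whether the realized matching quality is a real statistical limit. It is not one when the propensity score is known, since weighting then makes the errors of poor matches cancel \cite{RR97}. When the law of the design is unknown and arbitrarily rough, one may expect that an adversary can choose this law so as to prevent any cancellation. We show that this is false, and we determine exactly how much cancellation is always available.

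Each unit has covariates $X_i\in[0,1]^d$ and $W_i\in[0,1]^q$, an assignment $A_i\in\{0,1\}$, and an outcome
\begin{align}\label{eq.model}
Y_i=\mu(X_i,W_i)+A_i\tau(X_i)+\xi_i,\qquad \mu(x,w)=\mu_0(x)+\sum_{j=1}^q \mu_j(x)w^{(j)}.
\end{align}
Here $\tau$ is the HTE, and the baseline $\mu$ is a linear regression on $W$ whose coefficients vary with $X$. The regression model of \cite{GH20} is the case $q=0$.

\begin{definition}[H\"older ball]
For $0<\beta<\infty$, the ball $\calH_d(\beta)$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $1$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $1$. We let $\calH_d(0)$ be all functions bounded by $1$, and $\calH_d(\infty)$ the constants in $[-1,1]$.
\end{definition}

\begin{assumption}[Baseline and HTE]\label{assu.smooth}
We have $\mu_0,\dots,\mu_q\in\calH_d(\beta_\mu)$ and $\tau\in\calH_d(\beta_\tau)$, where $0\le\beta_\mu\le1$ and $0<\beta_\tau\le\infty$.
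\end{assumption}

\begin{assumption}[Design]\label{assu.design}
Fix $\kappa>1$, and let $\mathsf{Unif}$ be the uniform law on $[0,1]^q\times\{0,1\}$. The design is governed by an unknown measurable function $g(x,w,a)\in[\kappa^{-1},\kappa]$, in one of two ways.
\begin{itemize}
\item \emph{Grid design:} $P$ is uniform on the $n=m^d$ sites $\{0,1/m,\dots,1-1/m\}^d$. Each site $x$ has $\ell+1$ units with $X_i=x$, where $1\le\ell\le q$. The pairs $(W_i,A_i)$ are independent, with densities $g(X_i,\cdot,\cdot)$ relative to $\mathsf{Unif}$.
\item \emph{Random design:} $P$ is an arbitrary unknown law on $[0,1]^d$, and the $n$ triples $(X_i,W_i,A_i)$ are i.i.d.\ with density $g$ relative to $P\otimes\mathsf{Unif}$.
\end{itemize}
\end{assumption}

\begin{assumption}[Noise]\label{assu.noise}
The units are independent. Given $(X_i,W_i,A_i)$, the noise $\xi_i$ has mean zero and variance at most $1$.
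\end{assumption}

Under the grid design, every site has its own covariate density and propensity score and only $\ell+1$ observations, so neither can be estimated. For a $\sigma$-field $\calG$, consider the minimax risk
\begin{align*}
\inf_{\hat\tau}\ \sup_{P,g}\ \bE\Big[\sup_{\mu,\tau,\text{noise laws}}\bE\big[\|\hat\tau-\tau\|_{L_1(P)}\,\big|\,\calG\big]\Big].
\end{align*}
We call it $\Rfull$ if $\calG$ is generated by all covariates and assignments, $\Rcov$ if $\calG$ is generated by all covariates, and $\Runc$ if $\calG$ is trivial. Clearly $\Runc\le\Rcov\le\Rfull$. All our rates have the form
\begin{align*}
\Psi(\alpha,\nu)\triangleq n^{-1/\gamma}+\left(\frac{\alpha^\nu}{n}\right)^{\frac1{\gamma+\nu}},\qquad \gamma\triangleq2+\frac d{\beta_\tau}.
\end{align*}
The first term is the rate with a known baseline. The second dominates when the bias $\alpha$ of an ordinary match exceeds $n^{-1/\gamma}$. The exponent $\nu$ measures the price of better matches: reducing the bias to $\alpha\epsilon$ leaves an effective sample size $n\epsilon^\nu$.

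\begin{theorem}[Grid Design]\label{thm.grid}
Under Assumptions \ref{assu.smooth}--\ref{assu.noise}, with $\alpha=n^{-\beta_\mu/d}$,
\begin{align*}
\Rfull\asymp\Rcov\asymp\Psi(\alpha,\,q+1-\ell),\qquad \Runc\asymp\Psi\Big(\alpha,\,\frac{q+1-\ell}{\ell}\Big).
\end{align*}
\end{theorem}

Conditioning on the covariates thus multiplies $\nu$ by $\ell$, and conditioning on the assignments as well changes nothing. For example, take a constant effect, arbitrary bounded coefficients at each site ($\beta_\mu=0$), and $q=2\ell-1$. The best conditional rate is $n^{-2/(q+5)}$, whereas the unconditional rate is $n^{-1/3}$ for every such $q$.

Under the random design, the statistician also chooses how many units to compare at a time.

\begin{theorem}[Random Design]\label{thm.random}
Under Assumptions \ref{assu.smooth}--\ref{assu.noise}, with $\beta_\mu>0$, $\alpha=n^{-\beta_\mu/d}$ and $s=d/\beta_\mu$, both $\Rfull$ and $\Rcov$ equal $n^{o(1)}\Psi(\alpha,s+q)$, while
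\begin{align*}
\Runc=n^{o(1)}\,\Psi(\alpha,\nu^\star),\qquad \nu^\star\triangleq\min_{\ell\in\{1,\dots,q+1\}}\Big\{\ell s+\frac{q+1}{\ell}-1\Big\}.
\end{align*}
The upper bounds hold with a constant in place of $n^{o(1)}$.
\end{theorem}

For $q=0$, all three exponents are that of \cite{GH20} at a fixed noise level. In general, conditioning is polynomially costly if and only if $\gamma<s<(q+1)/2$. Matched pairs are always conditionally optimal. Unconditionally, for large $q$, each treated unit should be compared with about $\sqrt{q/s}$ controls, and $s+q$ is replaced by $\nu^\star\sim2\sqrt{sq}$.

The gap does not depend on postulating a linear model, because every function of smoothness above one is locally close to linear. Our last result concerns a H\"older baseline and a version of the shifted grid of \cite{GH20} in which the shifts are random.

\begin{theorem}[H\"older Baseline]\label{thm.holder}
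Consider the grid design with $q=d$ and a constant effect. Replace the baseline in \eqref{eq.model} by $\mu_0(X_i+\Delta W_i)$, where $\mu_0\in\calH_d(\beta_\mu)$, $1<\beta_\mu\le2$, and $0<\Delta\le\min\{(4dm)^{-1},n^{-1/(2\beta_\mu)}\}$ is known. Then the conclusion of Theorem \ref{thm.grid} holds with $\alpha=\Delta n^{-(\beta_\mu-1)/d}$.
\end{theorem}

This $\alpha$ is the matching bias of \cite[Theorem 1]{GH20}. Take $\beta_\mu=2$, $\Delta=n^{-1/4}$ and $\ell=d+1-\lceil\sqrt d\rceil$. As $d$ grows, the conditional error exponent tends to $1/4$ and the unconditional one tends to $1/2$.

\subsection{Related works}
Robins and Ritov \cite{RR97} showed that conditioning can be very costly when the propensity score is known. Armstrong and Koles\'ar \cite{AK21} developed optimal conditional procedures for average effects, and describe the main cost of conditioning as the inability to use knowledge of the propensity score or its smoothness. In our setting no such knowledge exists.

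Unconditional minimax rates for the HTE were obtained in \cite{KBRW24} at a point and in \cite{LN26} under global losses, with upper bounds that require conditions on the covariate density. Hou and Li \cite{HL26} found the exponent for densities that are only bounded above and below. For $\beta_\mu\le1$, these exponents tend to the conditional exponent of \cite{GH20} as the smoothness of the propensity score tends to zero, so they reveal no gap. The rough-design estimator of \cite{HL26}, like the variance estimators of \cite{DMRW26,AL26}, corrects a close pair using more distant observations, and each contrast has small bias by itself. We use such a correction too; see also \cite{AI11}. Our lower bounds use mixtures as in \cite{RTLV09,KBRW24}, and follow \cite{AL26} in matching a fixed number of moments. What is new on this side is the sharp tensor-norm bound for nearly degenerate simplices, and its use with a general transfer lemma.

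Model \eqref{eq.model} is a varying-coefficient model, usually studied with smooth coefficients and designs \cite{FH05}. With $\beta_\mu=0$, the grid design is a panel with correlated random coefficients. The usual theory has more observations than coefficients at each site \cite{Cha92,AB12}. Graham and Powell \cite{GP12} treat the case of equality using nearly singular designs and smoothness assumptions. We also allow fewer observations than coefficients, and rely on independence within a site instead of smoothness.

Matching to convex combinations of controls is the idea of synthetic controls \cite{AL21}. It is known that the density of a function of several independent observations can be unusually easy to estimate \cite{Fre94}, and the smoothing property of the Radon transform is classical \cite{Nat86}. We are not aware of an earlier use of these facts to beat a conditional minimax bound.

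\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(d,q,\beta_\mu,\beta_\tau,\kappa)$ and on quantities declared fixed, and $n$ is assumed large. The Hellinger distance is $\mathsf H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. \emph{Windows} are the cubes of a partition of $[0,1]^d$ with side $h$. If $\beta_\tau=\infty$, we set $h=1$ and $h^{\beta_\tau}=0$. If $\beta_\mu=0$, we set $0^{\beta_\mu}=0$.

Given $(\alpha,\nu)$, let $r_*$ be the larger of the two terms of $\Psi(\alpha,\nu)$, and put $\epsilon=\min\{1,r_*/\alpha\}$. For $h\asymp r_*^{1/\beta_\tau}$, we have
\begin{align}\label{eq.balance}
\alpha\epsilon\le r_*,\qquad nh^d\epsilon^\nu r_*^2\asymp1,\qquad nh^d\to\infty.
\end{align}

\subsection{Organization}
Section \ref{sec.grid} introduces the estimator and the lower bound technique under the grid design. Section \ref{sec.random} extends both to the random design, and Section \ref{sec.discussion} discusses limitations. The appendices contain all proofs.

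\section{Grid Design}\label{sec.grid}
Under the grid design, matching on $X$ is exact. The difficulty is that $\ell\le q$ controls span an affine subspace of dimension only $\ell-1$, which almost surely misses the vector $W$ of the treated unit.

\subsection{Estimator Construction}
The construction applies to both designs. A \emph{group} consists of a treated unit labelled $0$, control units labelled $1,\dots,\ell$ (the donors), and $q+1$ further controls (the auxiliaries). We call $X_0$ its \emph{anchor}. Let $\rho$ and $\rho'$ be the largest values of $|X_i-X_0|$ among the donors and the auxiliaries, respectively.

Let $\calE$ be the event that the vectors $(1,W_i)$ of the auxiliaries have determinant at least $1/2$ in absolute value. Given all $(X_i,A_i)$, the $W_i$ are independent with densities in $[\kappa^{-2},\kappa^2]$, so $\calE$ has conditional probability at least $c$. On $\calE$, let $\hat\theta$ be the slope of the affine function of $w$ that interpolates the auxiliary outcomes. For $t$ in the probability simplex of $\bR^\ell$, define
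\begin{align*}
Z_t=W_0-\sum_{i=1}^\ell t_iW_i,\qquad Q_t=Y_0-\sum_{i=1}^\ell t_iY_i-\hat\theta^\top Z_t .
\end{align*}
Given all covariates and assignments, on $\calE$, the contrast $Q_t$ has bounded second moment and has mean
\begin{align}\label{eq.contrast}
\tau(X_0)+\Theta^\top Z_t+O(\rho^{\beta_\mu}),\qquad |\Theta|\le C(\rho')^{\beta_\mu}.
\end{align}
Here $\Theta$ is $(\mu_1,\dots,\mu_q)(X_0)$ minus the conditional mean of $\hat\theta$. It does not depend on $W_0,\dots,W_\ell$.

Given a tolerance $\eta\le1$, we turn a group into a pseudo-observation $(D,U)$ by one of two rules. The \emph{matching rule} admits the group only if $\calE$ holds and $\min_t|Z_t|\le\eta$, and sets $(D,U)=(1,Q_t)$ at a minimizer $t$. The \emph{averaging rule}, for $2\le\ell\le q$, admits every group and sets
\begin{align*}
(D,U)=\mathbf 1_{\calE}\int K_\eta(Z_t)\,(1,Q_t)\,\pi(t)\,dt,\qquad K_\eta(v)=\eta^{-q}K(v/\eta).
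\end{align*}
Here $\pi$ is a fixed smooth probability density with compact support in the interior of the simplex. The fixed kernel $K$ is real, and its Fourier transform is smooth, compactly supported, and equal to $1$ near the origin.

The contrasts that receive substantial weight have bias of order $|\Theta|\eta$. The next lemma shows that their average has bias $O(|\Theta|\eta^\ell)$. A higher-order kernel normally gives such a gain only for smooth densities.

\begin{lemma}\label{lemma.smoothing}
Let $2\le\ell\le q$, and let $W_0,\dots,W_\ell$ be independent with densities in $[\kappa^{-2},\kappa^2]$ on $[0,1]^q$. There is a constant $\eta_0\in(0,1]$ such that, for $\eta\le\eta_0$,
\begin{align*}
\bE\int K_\eta(Z_t)\pi(t)dt\ge c,\qquad \Big|\bE\int K_\eta(Z_t)Z_t\,\pi(t)dt\Big|\le C\eta^\ell .
\end{align*}
Moreover, $F=\int|K_\eta(Z_t)|\pi(t)dt$ satisfies $\bE F\le C$ and $\bE F^2\le C\eta^{-(q+1-\ell)}$.
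\end{lemma}

From now on $\eta\le\eta_0$, with $\eta_0=1$ for the matching rule. By \eqref{eq.contrast} and Lemma \ref{lemma.smoothing}, every admitted group satisfies
\begin{align}\label{eq.pseudo}
c\le\bE[D|\calG]\le C,\qquad |\bE[U-\tau(X_0)D|\calG]|\le Cb,\qquad \bE[D^2+U^2|\calG]\le CV,
\end{align}
with $b=\rho^{\beta_\mu}+\eta^e(\rho')^{\beta_\mu}$. For the matching rule, $(e,V)=(1,1)$ and $\calG$ is generated by all $(X_i,W_i,A_i)$. For the averaging rule, $(e,V)=(\ell,\eta^{-(q+1-\ell)})$ and $\calG$ is generated by all $(X_i,A_i)$. Disjoint groups are independent given $\calG$.

Algorithm \ref{alg} combines the pseudo-observations. Let $\phi(x)$ be the vector of monomials of degree less than $\beta_\tau$ in $(x-\bar x)/h$, where $\bar x$ is the center of the window of $x$. If $\beta_\tau=\infty$, let $\phi=1$. On each window, $\tau=\phi^\top\vartheta^*+O(h^{\beta_\tau})$ with $|\vartheta^*|\le C_0$, a known constant.

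\begin{algorithm}[ht]
\caption{Estimation of $\tau(x)$ from groups}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the data, a rule, parameters $(\ell,\eta,h)$, and a point $x$.
\FOR{each family $\calJ$ of disjoint admitted groups with anchors $x_j$ in the window of $x$}
\STATE Set $\phi_j=\phi(x_j)$, $G=I+\sum_{j\in\calJ}\phi_j\phi_j^\top$, and $\Lambda(x)=\phi(x)^\top G^{-1}\phi(x)$.
\STATE Set $B=V+\sum_{j\in\calJ}(b_j+h^{\beta_\tau})^2$.
\ENDFOR
\STATE Keep a family, possibly empty, that minimizes $\Lambda(x)B$.
\STATE Let $\hat\vartheta$ minimize $\big|G^{-1/2}\sum_{j\in\calJ}\phi_j(U_j-D_j\phi_j^\top\vartheta)\big|$ over $|\vartheta|\le C_0$.
\STATE {\bfseries Output:} $\hat\tau(x)=\phi(x)^\top\hat\vartheta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.grid_upper}
Under the grid design, Algorithm \ref{alg} has risk at most
\begin{align*}
C\Big(\alpha\eta^e+h^{\beta_\tau}+\big(nh^d\eta^{q+1-\ell}\big)^{-1/2}\Big).
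\end{align*}
The risk is meant in the sense of $\Rfull$ for the matching rule, and of $\Runc$ for the averaging rule.
\end{theorem}

The two rules have the same stochastic error and differ only in their bias. Taking $\eta=\eta_0\epsilon^{1/e}$ and using \eqref{eq.balance} gives the upper bounds of Theorem \ref{thm.grid}. For $\ell=1$ the matching rule suffices.

\subsection{Minimax Lower Bound}
\begin{theorem}\label{thm.grid_lower}
Under the grid design, $\Rcov\ge c\Psi(\alpha,q+1-\ell)$ and $\Runc\ge c\Psi(\alpha,(q+1-\ell)/\ell)$, even if the outcomes are restricted to $\{\pm1\}$.
\end{theorem}

The proof works separately in each \emph{cell}, which here is a single site. Let $\calZ$ be the set of triples $z=(x,w,a)$ that can occur in the cell. Let $\calF$ be a symmetric convex set of baselines on $\calZ$, all bounded by $1/4$. Given the units $S=(z_0,\dots,z_{N-1})$ of the cell, a conditional adversary hides the effect $T(z)=a\tau(x)$ by subtracting a baseline $u(\cdot;S)$ that interpolates $T$ on $S$, as in \cite{GH20}. The cost is
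\begin{align*}
\|u\|_{\sup}\triangleq\inf\{b>0: u(\cdot;S)\in b\calF\text{ for all }S\}.
\end{align*}
An unconditional adversary does not see $S$, and can influence it only through a product of densities. The corresponding cost is the projective tensor norm (cf.\ \cite{Var67})
\begin{align*}
\|u\|_\otimes\triangleq\inf\Big\{\sum_{k\ge1}|c_k|:\ u(z;S)=\sum_{k\ge1}c_kf_k(z)\prod_i\varphi_{k,i}(z_i),\ f_k\in\calF,\ |\varphi_{k,i}|\le1\Big\},
\end{align*}
with measurable $\varphi_{k,i}$. For functions of $S$ alone we use the same notation and omit $f_k$. These norms are complete, and $\|Fu\|_\otimes\le\|F\|_\otimes\|u\|_\otimes$ for $F=F(S)$. The next lemma says that any adaptive choice of small tensor norm can be imitated by a prior.

\begin{lemma}\label{lemma.transfer}
Fix an integer $M\ge1$. There are constants $c_1,C>0$, depending only on $(M,\kappa)$, with the following property. Let $|T|\le1/4$, and for $1\le N\le M$ let $u_N(z;S)$ be symmetric in $S\in\calZ^N$ with $\|u_N\|_\otimes\le c_1$. Then there are discrete positive measures $\Pi_0,\Pi_1$ of mass at most $2$, on pairs $(g,f)$ with $\kappa^{-1/2}\le g\le\kappa^{1/2}$ and $f\in\calF$, such that the functions
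\begin{align*}
p_v(S,y)=\int\prod_i g(z_i)\big\{1+y_i(f+vT)(z_i)\big\}\,d\Pi_v(g,f),\qquad y\in\{\pm1\}^N,
\end{align*}
satisfy $p_0\ge1$ for all $N\ge0$, and $|p_1-p_0|\le C\sum_i|T(z_i)-u_N(z_i;S)|$ for $0\le N\le M$.
\end{lemma}

It remains to bound the tensor norm of affine interpolation. For $k\le q$ and $w_0,\dots,w_k\in[0,1]^q$, let $d_j$ be the distance from $w_j$ to the affine hull of $w_0,\dots,w_{j-1}$. If all $d_j>0$, let $\theta_k$ be the shortest vector with $\theta_k^\top(w_j-w_0)=1$ for $1\le j\le k$, and let $\theta_0=0$. A \emph{scale} is an element of $\{1,1/2,1/4,\dots\}$. Fix a smooth $\psi\ge0$ with compact support in $[1/2,\infty)$ such that $\sum_\delta\psi(y/\delta)=1$ for $0<y\le\sqrt{d+q}$, the sum being over scales.

\begin{lemma}\label{lemma.tensor}
For scales $\delta_1,\dots,\delta_k$, every coordinate $F$ of $\prod_{j\le k}\psi(d_j/\delta_j)\cdot(1,\theta_k)$, extended by zero where some $d_j=0$, satisfies
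\begin{align*}
\sup|F|\le C\prod_{j=1}^k\delta_j^{-1},\qquad \|F\|_\otimes\le C\prod_{j=1}^k\delta_j^{-j}.
\end{align*}
\end{lemma}

Interpolating on $\ell+1$ points at distance $\eta$ from affine dependence therefore costs $\eta^{-1}$ conditionally and $\eta^{-\ell}$ unconditionally. This matches the gain in Lemma \ref{lemma.smoothing}.

\section{Random Design}\label{sec.random}
Under the random design, donors must be close to the anchor in $X$, and large groups of close units are rare. Each additional donor now has a cost as well as a benefit.

\subsection{Estimator Construction}
We again use Algorithm \ref{alg}, now with $\ell$ as a tuning parameter.

\begin{theorem}\label{thm.random_upper}
Under the random design with $0<\beta_\mu\le\min\{1,d/2\}$, for $1\le\ell\le\max\{q,1\}$ and every integer $L\ge1$, Algorithm \ref{alg} has risk at most
\begin{align*}
C\Big(\alpha L^{-1/s}+\alpha\eta^e+h^{\beta_\tau}+\big(nh^dL^{-\ell}\eta^{q+1-\ell}\big)^{-1/2}\Big),
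\end{align*}
in the same sense as in Theorem \ref{thm.grid_upper}.
\end{theorem}

The first two terms are the biases from mismatch in $X$ and in $W$. With $L=\lceil\epsilon^{-s}\rceil$ and $\eta=\eta_0\epsilon^{1/e}$, the bound becomes $C\Psi(\alpha,\ell s+(q+1-\ell)/e)$. The matching rule with $\ell=1$ gives $\nu=s+q$, and the averaging rule gives the terms $2\le\ell\le q$ in $\nu^\star$. The term $\ell=q+1$ is never smaller than the term $\ell=1$, because $s\ge1$. If $\beta_\mu>d/2$, we replace it by $d/2$, which already gives the rate $n^{-1/\gamma}$. This yields the upper bounds of Theorem \ref{thm.random}.

\subsection{Minimax Lower Bound}
\begin{theorem}\label{thm.random_lower}
Under the random design with $\beta_\mu>0$, for each fixed $\omega>0$, we have $\Rcov\ge cn^{-2\omega}\Psi(\alpha,s+q)$ and $\Runc\ge cn^{-2\omega}\Psi(\alpha,\nu^\star)$. This holds even if $P$ is known and the outcomes are restricted to $\{\pm1\}$.
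\end{theorem}

Here we must also rule out estimators that use donors at several distances. To hide the effect at one unit, the adversary multiplies a bump in $x$ by an affine function of $w$ that vanishes at the other units under the bump. A wider bump is cheaper in H\"older norm, but it covers more units and makes the affine factor more expensive. We choose the width by a stopping rule. The probability that the rule fails has an exponent that is a convex combination of the $q+1$ terms defining $\nu^\star$.

\section{Further Discussions}\label{sec.discussion}
The gain of the averaging rule comes from two properties of the vectors $W_i$: they are independent, and their densities are bounded. Conditioning on the covariates discards both. Conditional guarantees remain valid under dependent sampling, and our results give the price of that robustness when the sampling is in fact independent.

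Several questions remain. We have fixed the noise level and $\kappa$, and the lower bounds use binary rather than Gaussian outcomes. We do not determine the factor $n^{o(1)}$ in Theorem \ref{thm.random}. For $\beta_\mu>1$ and $q\ge1$ under the random design, the baseline is locally linear in both $x$ and $w$, and we do not know the unconditional exponent. Finally, Algorithm \ref{alg} uses the smoothness parameters and searches over all families of groups; we make no claim of adaptivity or computational efficiency.

\appendix
\section{Auxiliary Lemmas}
\begin{lemma}[Assouad; see \cite{Tsy09}]\label{lemma.assouad}
Let $\tau=\sum_kv_k\tau_k$, where the $\tau_k$ have disjoint supports and the $v_k$ are independent fair bits. Suppose that flipping $v_k$ changes the law of the data by at most $\mathsf h_k$ in Hellinger distance. Then the Bayes risk in $L_1(P)$ is at least $\frac12\sum_k\|\tau_k\|_{L_1(P)}(1-\mathsf h_k)$.
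\end{lemma}

\begin{lemma}\label{lemma.curve}
For every law $P$ on $[0,1]^d$, there is a map $\mathsf X:(0,1)\to[0,1]^d$ sending the uniform law to $P$, such that $\sum_I\operatorname{diam}(\mathsf X(I))^d\le C$ for every partition of $(0,1)$ into intervals $I$.
\end{lemma}
\begin{proof}
Take a $1/d$-H\"older surjection $[0,1]\to[0,1]^d$, such as the Hilbert curve \cite{Sag94}. Lift $P$ to $[0,1]$ by a Borel right inverse. Compose the curve with the quantile function of the lift, which is monotone.
\end{proof}

\begin{lemma}\label{lemma.fourier}
Let $f$ be smooth and supported in a fixed compact subset of $\bR^k$, with derivatives up to order $k+1$ bounded by $b$. For any linear map $\mathsf L$ of the covariates in $S$, we have $\|f\circ\mathsf L\|_\otimes\le Cb$, where $C$ does not depend on $\mathsf L$.
\end{lemma}
\begin{proof}
The Fourier transform of $f$ has $L_1$ norm at most $Cb$. Each function $e^{\mathrm i\zeta^\top\mathsf L(S)}$ is a product of unimodular functions of single units, so its real and imaginary parts have tensor norm at most $2^N$. They depend continuously on $\zeta$ in this norm. Integrate over $\zeta$.
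\end{proof}

The next lemma uses the leave-one-out argument for leverages, as in \cite{FW02}.

\begin{lemma}\label{lemma.aggregate}
Suppose that one can select disjoint admitted groups, at most one for each index $j$, possibly using $(P,g)$ and extra randomness. Assume that the anchors $x_j$, with a symbol for absence, are independent, and that
\begin{align*}
\bE\,\#\{j:x_j\in\cdot\}\ge JP(\cdot),\qquad \bE\sum_j(b_j+h^{\beta_\tau})^2\le J\bar b^2,
\end{align*}
where the sum is over the selected groups. Then Algorithm \ref{alg} has risk at most $C(h^{\beta_\tau}+\bar b+\sqrt{V/(Jh^d)})$, with the worst case taken conditionally on the $\sigma$-field $\calG$ in \eqref{eq.pseudo}.
\end{lemma}
\begin{proof}
First fix $x$ and condition on $\calG$, which determines the family chosen by the algorithm. Let $\Xi(\vartheta)$ be the vector whose norm $\hat\vartheta$ minimizes, and let $\bar\Xi(\vartheta)$ be its mean. Since $\Xi$ is affine and $\sum_j\phi_j^\top G^{-1}\phi_j\le C$, independence and \eqref{eq.pseudo} give
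\begin{align*}
\bE\sup_{|\vartheta|\le C_0}|\Xi(\vartheta)-\bar\Xi(\vartheta)|^2\le CV,\qquad |\bar\Xi(\vartheta^*)|^2\le C\sum_j(b_j+h^{\beta_\tau})^2 .
\end{align*}
The second bound uses $\sum_j\phi_j\phi_j^\top\preceq G$. Put $v=\hat\vartheta-\vartheta^*$ and $\tilde G=\sum_j\bE[D_j]\phi_j\phi_j^\top$. By the minimality of $\hat\vartheta$, the vector $G^{-1/2}\tilde Gv=\bar\Xi(\vartheta^*)-\bar\Xi(\hat\vartheta)$ has second moment at most $CB$. Moreover,
\begin{align*}
c|G^{1/2}v|^2\le v^\top(I+\tilde G)v\le|G^{1/2}v|\big(2C_0+|G^{-1/2}\tilde Gv|\big).
\end{align*}
As $B\ge1$, it follows that $\bE[|\hat\tau(x)-\tau(x)|\,|\,\calG]\le C(h^{\beta_\tau}+\sqrt{\Lambda(x)B})$, uniformly in $(\mu,\tau)$ and the noise.

The algorithm minimizes $\Lambda(x)B$, so we may evaluate this bound at the selected groups anchored in the window $\calW$ of $x$. Let $\Lambda_{-j}\ge\Lambda$ be computed without group $j$. Since $\Lambda_{-j}\le|\phi|^2\le C$, the Sherman--Morrison formula gives $\Lambda_{-j}(x_j)\le C\Lambda(x_j)$. By independence,
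\begin{align*}
J\,\bE\int_\calW\Lambda\,dP\le\sum_j\bE\big[\Lambda_{-j}(x_j)\mathbf 1(x_j\in\calW)\big]\le C\,\bE\sum_{x_j\in\calW}\Lambda(x_j)\le C .
\end{align*}
Two applications of Cauchy--Schwarz now give
\begin{align*}
\bE\int\sqrt{\Lambda B}\,dP\le C\sum_\calW\sqrt{P(\calW)\,\bE B_\calW/J}\le C\sqrt{V/(Jh^d)+\bar b^2}.\qquad\qedhere
\end{align*}
\end{proof}

\section{Proof of Main Theorems}
\subsection{Proof of Theorem \ref{thm.grid}}
It suffices to prove Theorems \ref{thm.grid_upper} and \ref{thm.grid_lower}.

\subsubsection{Proof of Theorem \ref{thm.grid_upper}}
Partition the grid into boxes with between $q+4$ and $2(q+4)$ sites along each side. In each box choose one site uniformly at random, and prescribe $q+1$ other sites. Form a group if the chosen site has exactly one treated unit and the first unit at each prescribed site is a control. The controls at the chosen site are the donors. This succeeds with probability at least $c$, independently across boxes, and gives $\rho=0$ and $\rho'\le C/m$. For the averaging rule, Lemma \ref{lemma.aggregate} applies with $J\asymp n$ and $\bar b=C(\alpha\eta^\ell+h^{\beta_\tau})$.

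Given all $(X_i,A_i)$, the matching rule admits a group with probability at least $c\eta^{q+1-\ell}$. Indeed, with probability at least $c$, the event $\calE$ holds and the donors span a simplex in $[1/4,3/4]^q$ with $(\ell-1)$-dimensional volume at least $c$. The $\eta/4$-neighborhood of this simplex has volume at least $c\eta^{q+1-\ell}$, and it suffices that $W_0$ fall in it. Thin the admitted groups at random, so that the conditional probability of retention is exactly $c\eta^{q+1-\ell}$. Then Lemma \ref{lemma.aggregate} applies with $J\asymp n\eta^{q+1-\ell}$ and $\bar b=C(\alpha\eta+h^{\beta_\tau})$. \qed

\subsubsection{Proof of Theorem \ref{thm.grid_lower}}
Let $\nu$ be the exponent claimed for the risk under consideration, and take $r_*,\epsilon,h$ as in \eqref{eq.balance}. Outcomes take values in $\{\pm1\}$, so their means determine their laws. Let $r=c_2r_*$, where $c_2$ is a small constant. Let $\tau_k$ be $r$ times a rescaled fixed smooth bump with values in $[0,1]$, supported in window $k$ and equal to $1$ on its central half. If $\beta_\tau=\infty$, take $\tau_1=r$. Every $\tau=\sum_kv_k\tau_k$ with $v_k\in\{0,1\}$ lies in $\calH_d(\beta_\tau)$, and $\sum_k\|\tau_k\|_{L_1(P)}\ge cr$.

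If $\epsilon=1$, take $\mu=0$ and $g=1$. Then $\mathsf h_k^2\le Cnh^dr^2\le1/4$, and Lemma \ref{lemma.assouad} finishes the proof. Assume therefore that $\epsilon<1$, so that $r_*=\alpha\epsilon$. Let $\calF$ consist of the affine functions of $w$ with coefficients bounded by $c\alpha$. The sites are $1/m$ apart. Hence, using disjoint bumps in $x$, any choice of one element of $\calF$ per site extends to a baseline satisfying Assumption \ref{assu.smooth}.

\paragraph{Step 1: cardinal functions.}
Call $\Phi(z;S)$ \emph{cardinal} if it does not depend on the assignments, and
\begin{align*}
\Phi(z_0;S)=\chi(S)\in[0,1],\qquad \Phi(z_i;S)=0\quad(i\ge1).
\end{align*}
For $N=\ell+1$, such a function is
\begin{align*}
\Phi(z;S)=\chi(S)\{1-\theta_\ell^\top(w-w_0)\},\qquad \chi=\sum_{\delta_1\cdots\delta_\ell\ge\eta}\ \prod_{j=1}^\ell\psi(d_j/\delta_j).
\end{align*}
For independent uniform $w_j$, we have
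\begin{align}\label{eq.tail}
\bP(d_j\le y\mid w_0,\dots,w_{j-1})\le Cy^{q+1-j}.
\end{align}
Since $\chi=1$ when $\prod_jd_j\ge C\eta$, and $q+1-\ell<q+1-j$ for $j<\ell$,
\begin{align*}
\bE(1-\chi)\le C\eta^{q+1-\ell}\,\bE\prod_{j<\ell}d_j^{-(q+1-\ell)}\le C\eta^{q+1-\ell}.
\end{align*}
At each $S$ only boundedly many terms of $\chi$ are nonzero, so Lemma \ref{lemma.tensor} gives $\|\Phi\|_{\sup}\le C/(\alpha\eta)$. Summing first over $\delta_\ell$, it also gives
\begin{align*}
\|\Phi\|_\otimes\le\frac C\alpha\sum_{\delta_1\cdots\delta_\ell\ge\eta}\prod_j\delta_j^{-j}\le\frac{C}{\alpha\eta^\ell}\sum_{\delta_1,\dots,\delta_{\ell-1}}\prod_{j<\ell}\delta_j^{\ell-j}\le\frac C{\alpha\eta^\ell}.
\end{align*}
For $\Rcov$, take $\eta=\epsilon$ and the norm $\|\cdot\|_{\sup}$. For $\Runc$, take $\eta=\epsilon^{1/\ell}$ and the norm $\|\cdot\|_\otimes$. In both cases, by \eqref{eq.balance} and the choice of $c_2$, we can make
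\begin{align}\label{eq.small}
r\|\Phi\|\quad\text{and}\quad nh^dr^2\,\bE(1-\chi)\quad\text{smaller than any prescribed constant.}
\end{align}

\paragraph{Step 2: conditioning on the covariates.}
Partition the space of $(x,w)$ into tiny cubes, and give them independent fair signs $\sigma(x,w)$. Set $g=1+c_0\sigma(x,w)(2a-1)$, where $c_0=1-1/\kappa$. The law of the covariates does not depend on the signs. If the cubes are small enough, all units lie in different cubes with probability arbitrarily close to one. Condition on such covariates, and write $\sigma_i$ for the sign at unit $i$.

Let $\Phi_i$ and $\chi_i$ be obtained by listing unit $i$ first in its cell. Given $\tau$, use in each cell the baseline
\begin{align*}
-\sum_i\tau(X_i)\,\frac{1+\sigma_i/c_0}{2}\,\Phi_i .
\end{align*}
It belongs to $\calF$ by \eqref{eq.small}. It depends only on $\tau$, $g$ and the covariates, as $\Rcov$ permits.

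The law of $(A_i,Y_i)$ involves no sign other than $\sigma_i$, and $\bE[\sigma_i|A_i]=c_0(2A_i-1)$. After averaging over the signs, these pairs are therefore independent, $A_i$ is uniform, and $\bE[Y_i|A_i]=A_i\tau(X_i)(1-\chi_i)$. Thus we may take $\mathsf h_k^2=Cr^2\sum_i(1-\chi_i)$, where the sum is over window $k$. Its expectation over the covariates is small by \eqref{eq.small}. Applying Lemma \ref{lemma.assouad} conditionally and taking expectations gives $\Rcov\ge cr$.

\paragraph{Step 3: no conditioning.}
For a cell in window $k$, let $T(z)=a\tau_k(x)$ and
\begin{align*}
u_N(z;S)=\frac1{(N-1)!}\sum_{S'}T(z_0')\,\Phi(z;S'),
\end{align*}
where $S'=(z_0',\dots,z_{N-1}')$ runs over the $N!$ orderings of $S$. This function is symmetric, and $\|u_N\|_\otimes\le Nr\|\Phi\|_\otimes\le c_1$. The value $u_N(z_i;S)$ is $T(z_i)$ times the average of $\chi$ over the orderings that start with $z_i$. Apply Lemma \ref{lemma.transfer} with $M=N=\ell+1$, taking $u=0$ for shorter tuples. For independent uniform $(z_i,y_i)$, since $p_0\ge1$,
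\begin{align}\label{eq.hellinger}
\bE(\sqrt{p_1}-\sqrt{p_0})^2\le\bE(p_1-p_0)^2\le Cr^2\,\bE(1-\chi).
\end{align}

Given $v_k=v$, draw $(g,f)$ from the probability measure proportional to $(\int g)^Nd\Pi_v$, independently across sites. Use the baseline $f$ and the density $g/\int g$, which lies in $[\kappa^{-1},\kappa]$. The data at the site then have density $p_v/\int p_v$. As $\int p_0\ge1$, this normalization increases the Hellinger distance by a factor of at most $2$. Squared Hellinger distances are subadditive over products, so $\mathsf h_k^2\le Cnh^dr^2\bE(1-\chi)\le1/4$. Lemma \ref{lemma.assouad} gives $\Runc\ge cr$. \qed

\subsection{Proof of Theorem \ref{thm.random}}
It suffices to prove Theorems \ref{thm.random_upper} and \ref{thm.random_lower}.

\subsubsection{Proof of Theorem \ref{thm.random_upper}}
By Lemma \ref{lemma.curve}, we may write $X_i=\mathsf X(\upsilon_i)$, where $(\upsilon_i,W_i,A_i)$ has density $g(\mathsf X(\upsilon),w,a)$ relative to the uniform law. Extend the sample to an infinite sequence, and select groups among its first $N'$ units, where $N'$ is an independent Poisson variable with mean $n/2$. The algorithm can use these groups unless $N'>n$. Since $\hat\tau$ is bounded, this event adds only $Ce^{-cn}$ to the bound in the proof of Lemma \ref{lemma.aggregate}.

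Divide $(0,1)$ into $n$ equal intervals, and each of these into $L$ equal subintervals. Form a group in an interval if it contains exactly one treated unit and exactly $\ell+q+1$ controls, at least $\ell$ of which share the subinterval of the treated unit. The leftmost $\ell$ of these are the donors.

The positions $\upsilon_i$ of treated and control units form independent Poisson processes with intensities between $cn$ and $Cn$. Hence different intervals are independent, and the positions of the selected anchors have intensity $\asymp nL^{-\ell}$ throughout $(0,1)$. For the matching rule, admit and thin the groups as in the proof of Theorem \ref{thm.grid_upper}. Under either rule, the intensity is then $\asymp J$, where $J/V\asymp nL^{-\ell}\eta^{q+1-\ell}$.

The radii $\rho$ and $\rho'$ are at most the diameters of the images under $\mathsf X$ of the subinterval and the interval. Since $2\beta_\mu\le d$, Lemma \ref{lemma.curve} and Jensen's inequality give
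\begin{align*}
\bE\sum_jb_j^2\le CJ\big\{(nL)^{-2\beta_\mu/d}+\eta^{2e}n^{-2\beta_\mu/d}\big\}.
\end{align*}
The expected number of selected groups is at most $CJ$, and Lemma \ref{lemma.aggregate} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm.random_lower}}
For $\Rcov$, put $e_j=1$ and use $\|\cdot\|_{\sup}$. For $\Runc$, put $e_j=j$ and use $\|\cdot\|_\otimes$. Since $s\ge1$, the claimed exponent is in both cases
\begin{align*}
\nu=\min_{1\le j\le q+1}\Big\{js+\frac{q+1-j}{e_j}\Big\}.
\end{align*}
Use the functions $\tau_k$ from the proof of Theorem \ref{thm.grid_lower}, now with $r=n^{-2\omega}r_*$. As before, we may assume that $\epsilon<1$.

Divide each window into cubic cells of side $\rho_0\asymp n^{-(1+\omega)/d}$. The \emph{core} of a cell is the concentric cube of side $\rho_0/2$, and $P$ is uniform on the union of the cores. For each cell, let $\calF$ consist of the baselines whose coefficients lie in $c\calH_d(\beta_\mu)$ and are supported in that cell. Any sum of one such baseline per cell satisfies Assumption \ref{assu.smooth}. Fix an integer $M\ge2/\omega$.

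\paragraph{Step 1: cardinal functions.}
Let $1\le N\le M$. We use only scales that are at least $\epsilon^\nu$, of which there are $O(\log n)$. Consider scales $\varrho_1,\dots,\varrho_{N-1}$ for the distances $|x_i-x_0|/\rho_0$. For each such vector, relabel the units so that $\varrho_1\le\dots\le\varrho_{N-1}$, breaking ties by index. Put $\varrho_N=1$ and $k_0=\min\{q,N-1\}$. Say that $(\varrho;\delta_1,\dots,\delta_k)$ is \emph{stopped} if $k$ is the first index in $\{0,\dots,k_0\}$ for which
\begin{align}\label{eq.stop}
\varrho_{k+1}^{\beta_\mu}\prod_{j\le k}\delta_j^{e_j}\ge\epsilon .
\end{align}
Fix a smooth function $\psi_0$ supported in the ball of radius $1/8$, with $\psi_0(0)=1$. Define
\begin{align*}
\chi_{\varrho,\delta}(S)&=\prod_{i=1}^{N-1}\psi\Big(\frac{|x_i-x_0|}{\rho_0\varrho_i}\Big)\prod_{j\le k}\psi(d_j/\delta_j),\\
\Phi(z;S)&=\sum_{\text{stopped}}\chi_{\varrho,\delta}(S)\,\psi_0\Big(\frac{x-x_0}{\rho_0\varrho_{k+1}}\Big)\{1-\theta_k^\top(w-w_0)\}.
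\end{align*}
In each nonzero term, the affine factor vanishes at units $1,\dots,k$ and the bump vanishes at the later units. No stopped sequence extends another, so $\chi=\sum_{\text{stopped}}\chi_{\varrho,\delta}\le1$. Thus $\Phi$ is cardinal.

To bound its norm, take a cutoff $\psi_1$ at scale $\rho_0$ that is supported in the cell and equals $1$ within distance $\rho_0/8$ of the core. For $0<\sigma\le\rho_0$ and $x_0$ in the core, Fourier inversion gives
\begin{align*}
\psi_0\Big(\frac{x-x_0}\sigma\Big)=\int\hat\psi_0(\zeta)\,\big\{\psi_1(x)e^{\mathrm i\zeta^\top x/\sigma}\big\}\,e^{-\mathrm i\zeta^\top x_0/\sigma}\,d\zeta,
\end{align*}
where $\hat\psi_0$ decays rapidly. The function in braces has H\"older norm at most $C(1+|\zeta|)\sigma^{-\beta_\mu}$. So the bump, and its products with the coordinates of $w$, have norm at most $C\sigma^{-\beta_\mu}$ in both senses. The spatial cutoffs in $\chi_{\varrho,\delta}$ have bounded norm by Lemma \ref{lemma.fourier}. Together with Lemma \ref{lemma.tensor} and \eqref{eq.stop}, this yields
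\begin{align}\label{eq.norm}
\|\Phi\|\le C\sum_{\text{stopped}}(\rho_0\varrho_{k+1})^{-\beta_\mu}\prod_{j\le k}\delta_j^{-e_j}\le\frac{(\log n)^C}{\rho_0^{\beta_\mu}\epsilon}.
\end{align}

\paragraph{Step 2: the probability of failure.}
Let the units be independent and uniform on $\calZ$. By \eqref{eq.tail}, with probability at least $1-C\epsilon^\nu$, no scale below $\epsilon^\nu$ is needed for any of the distances, under any relabelling. On this event, $1-\chi$ is the sum of $\chi_{\varrho,\delta}$ over the sequences $(\varrho;\delta_1,\dots,\delta_{k_0})$ that violate \eqref{eq.stop} for every $k\le k_0$. For such a sequence, \eqref{eq.tail} gives
\begin{align}\label{eq.fail}
\bE\chi_{\varrho,\delta}\le C\prod_{k=0}^{k_0}\varrho_{k+1}^d\prod_{j=1}^{k_0}\delta_j^{q+1-j}.
\end{align}

Write $\delta_j^{e_j}=\epsilon^{y_j}$ with $y_j\ge0$. Put $\sigma_k=\min\{1,y_1+\dots+y_k\}$ for $0\le k\le k_0$, and $\sigma_{k_0+1}=1$. The increments $\lambda_j=\sigma_j-\sigma_{j-1}$, $1\le j\le k_0+1$, are nonnegative and sum to one. The violation of \eqref{eq.stop}, together with $\varrho_{k+1}\le1$, gives $\varrho_{k+1}^d\le\epsilon^{s(1-\sigma_k)}$. Also,
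\begin{align*}
\sum_{k=0}^{k_0}(1-\sigma_k)=\sum_{j=1}^{k_0+1}j\lambda_j .
\end{align*}
Next, $\delta_j\le\epsilon^{\lambda_j/e_j}$ for $j\le k_0$. For $j=k_0+1$, we have $\lambda_j(q+1-j)=0$. This is clear if $k_0=q$. Otherwise $\varrho_{k_0+1}=\varrho_N=1$, which forces $\sigma_{k_0}=1$. Therefore \eqref{eq.fail} is at most
\begin{align*}
C\epsilon^{\sum_j\lambda_j\{js+(q+1-j)/e_j\}}\le C\epsilon^\nu .
\end{align*}
Summing over the sequences gives $\bE(1-\chi)\le(\log n)^C\epsilon^\nu$. Since $\rho_0^{\beta_\mu}\ge c\alpha n^{-\omega}$ and $r=n^{-2\omega}\alpha\epsilon$, this bound and \eqref{eq.norm} show that both quantities in \eqref{eq.small} tend to zero, for every $N\le M$.

\paragraph{Step 3: conclusion.}
For $\Rcov$, repeat Step 2 of the proof of Theorem \ref{thm.grid_lower}, with $\Phi_i=\chi_i=0$ in cells containing more than $M$ units. Given its location, a unit lies in such a cell with probability at most $(n\rho_0^d)^M\le Cn^{-2}$. Hence $\bE\mathsf h_k^2\to0$ uniformly in $k$, and $\Rcov\ge cr$.

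For $\Runc$, consider a Poisson sample with intensity $2\sqrt\kappa\,ng$ relative to $P\otimes\mathsf{Unif}$, where $\kappa^{-1/2}\le g\le\kappa^{1/2}$. It has at least $n$ units with probability $1-O(e^{-cn})$. Given their number, the units are i.i.d.\ with density $g/\int g\in[\kappa^{-1},\kappa]$. It therefore suffices to prove the bound in this experiment.

Put $\lambda=2\sqrt\kappa\,n\rho_0^d\asymp n^{-\omega}$. In each cell, apply Lemma \ref{lemma.transfer} with $u_N$ defined as in Step 3 of the proof of Theorem \ref{thm.grid_lower}, for every $N\le M$. Given $v_k=v$, draw $(g,f)$ from the probability measure proportional to $e^{\lambda\bar g}d\Pi_v$, independently across cells, where $\bar g$ is the average of $g$ on $\calZ$. This tilt cancels the exponential factor in the Poisson likelihood. The data in a cell therefore have density proportional to $p_v$, relative to the measure that gives mass $\lambda^N/N!$ to uniform $N$-tuples.

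We use \eqref{eq.hellinger} for $N\le M$, and $p_v\le2C^N$ for $N>M$. The squared Hellinger distance in one cell is then at most
\begin{align*}
C\lambda r^2(\log n)^C\epsilon^\nu+C\lambda^{M+1}.
\end{align*}
A window contains $O(nh^d/\lambda)$ cells. Thus $\mathsf h_k\to0$ uniformly in $k$, and Lemma \ref{lemma.assouad} gives $\Runc\ge cr$. \qed

\subsection{Proof of Theorem \ref{thm.holder}}
For the upper bounds, repeat the proof of Theorem \ref{thm.grid_upper}. Take as prescribed sites one site $x'$ and its $d$ successors along the coordinate axes, all in the box and different from the chosen site. Since $m\Delta\le1/(4d)$, the points $X_i+\Delta W_i$ of the auxiliaries form a simplex that is uniformly nondegenerate at scale $1/m$. Drop the event $\calE$, and let $\hat\theta$ be $\Delta$ times the gradient of the affine interpolant of their outcomes at these points.

Given the design, $\hat\theta$ has bounded second moment, and by Taylor's theorem its mean is $\Delta\nabla\mu_0(X_0)+O(\Delta m^{1-\beta_\mu})$. Also, $\mu_0(X_0+\Delta w)=\mu_0(X_0)+\Delta\nabla\mu_0(X_0)^\top w+O(\Delta^{\beta_\mu})$. So \eqref{eq.contrast} holds with $|\Theta|\le C\alpha$ and remainder $O(\Delta^{\beta_\mu})$. Run Algorithm \ref{alg} on groups of this form with $b=\alpha\eta^e+\Delta^{\beta_\mu}$. The extra term is at most $n^{-1/2}$, so it does not affect the rates.

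For the lower bounds, take an affine function of $w$ at site $x$ with coefficients bounded by $c\alpha$, and regard it as a function of $x+\Delta w$. Multiply it by a smooth cutoff at scale $1/m$ that equals $1$ on $x+[0,\Delta]^d$ and is supported within $\ell_\infty$-distance $1/(3m)$ of $x$. On this support, the affine function is $O(cm^{-\beta_\mu})$ and its gradient is $O(cm^{1-\beta_\mu})$. The $j$th derivatives of the product are thus $O(cm^{j-\beta_\mu})$ for $j\le2$. The supports are disjoint, so for small $c$ the sum over the sites lies in $\calH_d(\beta_\mu)$. The proof of Theorem \ref{thm.grid_lower} now applies with the new $\alpha$. \qed

\section{Proof of Main Lemmas}
\subsection{Proof of Lemma \ref{lemma.smoothing}}
Let $Z=Z_t$, with $t\sim\pi$ independent of the $W_i$. Let $k(v)=\int\hat k(\zeta)e^{\mathrm i\zeta^\top v}d\zeta$, where $\hat k$ is a fixed smooth function with compact support in $\bR^q\setminus\{0\}$. We first show that
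\begin{align}\label{eq.band}
\big|\bE\,\eta^{-q}k(Z/\eta)\big|\le C\eta^{\ell-1}.
\end{align}
If $\varphi_i$ is the characteristic function of $W_i$, the expectation equals
\begin{align*}
\iint\hat k(\eta\zeta)\,\varphi_0(\zeta)\prod_{i=1}^\ell\varphi_i(-t_i\zeta)\,\pi(t)\,dt\,d\zeta,\qquad dt=dt_1\cdots dt_{\ell-1}.
\end{align*}
Write $\zeta=\varrho u$ with $|u|=1$, and substitute $y=\varrho t\in(0,\infty)^\ell$. Then $\varrho=\|y\|_1$ and $dy=\varrho^{\ell-1}d\varrho\,dt$. The expectation becomes $\eta^{\ell-q}\int_{|u|=1}I_u\,du$, where
\begin{align*}
I_u=\int b_u(\eta y)\,\varphi_0(\|y\|_1u)\prod_{i=1}^\ell\varphi_i(-y_iu)\,dy,\qquad b_u(y)=\|y\|_1^{q-\ell}\,\hat k(\|y\|_1u)\,\pi\Big(\frac y{\|y\|_1}\Big).
\end{align*}
The functions $b_u$ have uniformly bounded derivatives and are supported in a fixed compact subset of $(0,\infty)^\ell$. Hence $B_u(v)=\int b_u(y)e^{-\mathrm iy^\top v}dy$ satisfies $\|B_u\|_1\le C$.

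Let $G_i$ be the density of $u^\top W_i$. It is bounded by $C$, because hyperplane sections of the cube have bounded area. Its Fourier transform is $\varrho\mapsto\varphi_i(\varrho u)$. By Fubini's theorem,
\begin{align*}
I_u=\int_{\bR^\ell}B_u(v)\int_\bR G_0(x)\prod_{i=1}^\ell G_i(x+\eta v_i)\,dx\,dv .
\end{align*}
For fixed $\eta$, both expressions for $I_u$ are continuous bilinear forms in $(G_0,G_1)\in L_2\times L_2$. They agree on integrable functions, and so on all of $L_2\times L_2$. The first is unchanged if we restrict the Fourier transforms of $G_0$ and $G_1$ to $c/\eta\le|\varrho|\le C/\eta$. Make this restriction in the second, bound $G_2,\dots,G_\ell$ by constants, and apply Cauchy--Schwarz and Plancherel. We obtain
\begin{align*}
|I_u|\le C\sum_{i=0}^1\int_{c/\eta}^{C/\eta}|\varphi_i(\varrho u)|^2d\varrho\le C\eta^{q-1}\sum_{i=0}^1\int_0^\infty|\varphi_i(\varrho u)|^2\varrho^{q-1}d\varrho .
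\end{align*}
The densities of $W_0$ and $W_1$ are bounded in $L_2(\bR^q)$. Integrating over $u$ thus gives $\int|I_u|du\le C\eta^{q-1}$, which proves \eqref{eq.band}.

The Fourier transform of $K$ is constant near the origin, so \eqref{eq.band} applies to each coordinate of $vK(v)$. This gives $|\bE K_\eta(Z)Z|\le C\eta^\ell$. It also applies to $K(v)-2^qK(2v)$, giving $|\bE K_\eta(Z)-\bE K_{\eta/2}(Z)|\le C\eta^{\ell-1}$. If $f_0$ is the density of $W_0$, then $Z$ has the bounded continuous density $p(v)=\bE f_0(v+\sum_it_iW_i)$. The cube is convex, so $p(0)\ge\kappa^{-2}$. Telescoping yields $\bE K_\eta(Z)=p(0)+O(\eta^{\ell-1})$, which is at least $c$ for small $\eta$.

Finally, $\bE F\le\kappa^2\|K\|_1$. Let $\tilde K(v)=\int|K(v')K(v'+v)|dv'$, which is bounded and integrable. Integrating over $W_0$ first,
\begin{align*}
\bE|K_\eta(Z_t)K_\eta(Z_{t'})|\le C\,\bE\,\eta^{-q}\tilde K\Big(\frac1\eta\sum_i(t_i-t_i')W_i\Big)\le C\min\{\eta^{-q},|t-t'|^{-q}\},
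\end{align*}
because the sum has density at most $C|t-t'|^{-q}$. The simplex has dimension $\ell-1<q$, so integration over $t,t'$ gives $\bE F^2\le C\eta^{\ell-1-q}$. \qed

\subsection{Proof of Lemma \ref{lemma.transfer}}
We use the following fact twice. On the polynomials of degree at most $M$ in at most $M+1$ variables, every linear functional is a fixed finite linear combination of evaluations at points of any given nonempty open set.

For a tuple $(S,y)$, write $E_f=\prod_i(1+y_if(z_i))$ and $g^\otimes=\prod_ig(z_i)$. We claim that for each admissible $(g,f)$ there is a discrete signed measure $\mathsf K(g,f)$ on admissible pairs, with total variation at most $1/2$, such that
\begin{align}\label{eq.kernel}
g^\otimes\big(E_{f+u_N(\cdot;S)}-E_f\big)=\int(g')^\otimes E_{f'}\ \mathsf K(g,f)(dg',df')
\end{align}
simultaneously for all lengths $0\le N\le M$. The left side is zero for $N=0$.

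Fix $N\ge1$ and a representation of $u_N$ with $\sum_k|c_k|\le2c_1\le1$. Expand $E_{f+u_N}-E_f$ by Taylor's formula, which terminates at order $N$, and insert this representation. A term of order $j$ is a coefficient, times a product of functions of single units bounded by $1$, times
\begin{align*}
\partial_{t_1}\cdots\partial_{t_j}E_{t_0f+t_1f_1+\dots+t_jf_j}\big|_{t=(1,0,\dots,0)},\qquad f_1,\dots,f_j\in\calF .
\end{align*}
The absolute coefficients of order $j$ sum to at most $(2c_1)^j$. The derivative is a fixed combination of values at points with $\|t\|_1<1$, where the argument of $E$ lies in $\calF$. Absorbing $g^\otimes$, we can write the left side of \eqref{eq.kernel} as
\begin{align*}
\sum_kc_k'\,E_{f_k'}\prod_i\varphi_{k,i}'(z_i),\qquad f_k'\in\calF,\quad|\varphi_{k,i}'|\le1,\quad\sum_k|c_k'|\le Cc_1 .
\end{align*}

The left side and each $E_{f_k'}$ are invariant under permutations of the pairs $(z_i,y_i)$. We may therefore replace each product by its symmetrization. For functions $\varphi_1,\dots,\varphi_N$ bounded by $1$, consider
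\begin{align*}
\frac1{N!}\,\partial_{t_1}\cdots\partial_{t_N}\big(t_0+t_1\varphi_1+\dots+t_N\varphi_N\big)^\otimes\Big|_{t=0}.
\end{align*}
On tuples of length $N$ this is the symmetrized product. By homogeneity it vanishes on tuples of every other length. For all lengths up to $M$, it is the same fixed combination of values at points $t$ near $(1,0,\dots,0)$. At these points $t_0+\sum_jt_j\varphi_j$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Summing over $k$ and $N$ proves \eqref{eq.kernel}, with total variation at most $Cc_1\le1/2$ for small $c_1$.

Let $\Pi_*$ be the unit mass at $(g,f)=(1,0)$. Regard $\mathsf K$ and its absolute value $|\mathsf K|$ as kernels acting on discrete measures, and set
\begin{align*}
\Pi_1=\sum_{j\ge0}|\mathsf K|^j\Pi_*,\qquad \Pi_0=\Pi_1+\mathsf K\Pi_1 .
\end{align*}
Then $\Pi_1$ has mass at most $2$. So does $\Pi_0$, by \eqref{eq.kernel} with $N=0$. Moreover, $\Pi_0\ge\Pi_1-|\mathsf K|\Pi_1=\Pi_*$, so $\Pi_0$ is positive and $p_0\ge1$. By \eqref{eq.kernel}, for $N\le M$,
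\begin{align*}
p_1-p_0=\int g^\otimes\big(E_{f+T}-E_{f+u_N(\cdot;S)}\big)\,d\Pi_1 .
\end{align*}
All factors in these products are bounded, which gives the stated inequality. \qed

\subsection{Proof of Lemma \ref{lemma.tensor}}
The case $k=0$ is trivial. Let $\mathsf D$ be the $q\times k$ matrix with columns $w_j-w_0$. For a matrix $\mathsf E$ of full column rank, let $R(\mathsf E)$ be the upper triangular factor, with positive diagonal, of its QR decomposition. Then $R(\mathsf D)$ has bounded entries and diagonal $(d_j)$, and $\theta_k=\mathsf D(\mathsf D^\top\mathsf D)^{-1}\mathbf 1$. By Cramer's rule, $|\theta_k|=|R(\mathsf D)^{-\top}\mathbf 1|\le C/\prod_jd_j$. This proves the first bound.

For the second bound, we average over the linear changes of variables that make $\mathsf D$ well conditioned. Let $\mathcal T$ be the group of upper triangular $k\times k$ matrices with positive diagonal. Right multiplication by $R\in\mathcal T$ has Jacobian $\prod_jR_{jj}^j$, so the measure
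\begin{align*}
d\mathfrak h(\mathsf B)=\prod_j\mathsf B_{jj}^{-j}\prod_{i\le j}d\mathsf B_{ij}
\end{align*}
is right invariant. Fix a smooth, compactly supported $\varphi$ on $\mathcal T$ with $\int\varphi(\mathsf B^{-1})d\mathfrak h(\mathsf B)=1$. Since $R(\mathsf D\mathsf B^{-1})=R(\mathsf D)\mathsf B^{-1}$, invariance gives $\int\varphi(R(\mathsf D\mathsf B^{-1}))d\mathfrak h(\mathsf B)=1$ whenever $\mathsf D$ has full rank. Consequently,
\begin{align}\label{eq.haar}
\prod_j\psi(d_j/\delta_j)\cdot(1,\theta_k)=\int f_{\mathsf B}(\mathsf D\mathsf B^{-1})\,d\mathfrak h(\mathsf B),
\end{align}
where $f_{\mathsf B}$ vanishes on matrices of deficient rank, and otherwise
\begin{align*}
f_{\mathsf B}(\mathsf E)=\varphi(R(\mathsf E))\prod_j\psi\Big(\frac{R(\mathsf E)_{jj}\mathsf B_{jj}}{\delta_j}\Big)\cdot\big(1,\ \mathsf E(\mathsf E^\top\mathsf E)^{-1}\mathsf B^{-\top}\mathbf 1\big).
\end{align*}

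If the integrand in \eqref{eq.haar} is nonzero, then $R(\mathsf D)\mathsf B^{-1}$ lies in the support of $\varphi$. Hence $\mathsf B$ has bounded entries and $\mathsf B_{jj}\asymp\delta_j$. We may restrict the integral to this set, which does not depend on $\mathsf D$ and has measure at most $C\prod_j\delta_j^{1-j}$.

On this set, $\|\mathsf B^{-1}\|\le C\prod_j\delta_j^{-1}$. The function $f_{\mathsf B}$ is smooth and supported in a fixed compact set of full-rank matrices, and its derivatives of any fixed order are at most $C\prod_j\delta_j^{-1}$. The matrix $\mathsf D\mathsf B^{-1}$ is linear in $(w_0,\dots,w_k)$. By Lemma \ref{lemma.fourier}, each coordinate of the integrand has tensor norm at most $C\prod_j\delta_j^{-1}$. It also depends continuously on $\mathsf B$ in this norm. Multiplying by the measure of the set gives $C\prod_j\delta_j^{-j}$. \qed

\end{document}
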